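# The critical accuracy order that forces finite-time convergence of bounded memoryless sliding-mode controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous sliding-mode controllers of order $r$ converge in finite time, and they keep the output within $O(\mu^r)$ under parasitic dynamics of time scale $\mu$. It has been argued that the first property is dispensable. This paper proves a converse for a perturbed chain of $r\ge2$ integrators with any bounded measurable memoryless feedback. The case $r=2$ is that of Lipschitz continuous sliding-mode controllers (LCSMC). Suppose that the ideal loop is Lyapunov stable and that the worst-case output error under variable delays at most $\mu$ is $O(\mu^q)$, with
$$q>q^*=\frac{r^2(r-1)}{r^2-r+2}.$$
Then the ideal loop is locally uniformly finite-time stable for every smaller perturbation bound. For every $r$, no smaller threshold has this property. If the accuracy is known only for one stable strictly proper linear actuator, finite-time convergence follows for the motions near the origin with uniformly continuous equivalent control. Finally, accuracy $O(\mu^r)$ with such an actuator forces self-excitation: without perturbation, the output grows from arbitrarily small initial states to a size of order $\mu^r$.

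## I. Introduction

### A. State of art

Sliding-mode control [1] rejects matched perturbations exactly when the switching is ideal. Delays and actuators leave a residual error, and the size of this error is a main argument for higher-order sliding modes [2], [3]. A homogeneous finite-time convergent controller of order $r$ gives $|x^{(j)}|=O(\mu^{r-j})$ under variable delays [4], [5] and fast actuators [6]. Improved ultimate bounds are also known for continuous finite-time stable systems [7]. Lower bounds show that such orders cannot be improved under sampling; see [8] for a recent one. These results do not say which properties a controller must have to attain a given order.

Utkin [9] questioned the value of finite-time convergence. Martínez-Fuentes, Pérez-Ventura and Fridman [10] compared two LCSMC by harmonic balance. One has a linear sliding variable (LSV) and converges exponentially. The other has a terminal switching variable (TSV) and converges in finite time. With a fast actuator and no perturbation, the LSV gave the smaller oscillation. They concluded, in support of Utkin, that finite-time convergence is not critical for LCSMC. The error due to perturbations was later estimated for particular controllers by describing functions [11].

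This leaves a general question. Can some controller give up finite-time convergence and keep the accuracy of a homogeneous one? The same can be asked about chattering, which is known to appear in relay systems [12] and is predicted for particular continuous controllers [13]. I know of no earlier answer to either question for arbitrary discontinuous feedback.

### B. Methodology

A slowly converging motion must nearly return to one of its earlier states. The parasitic dynamics let the perturbation close the gap before the controller reacts. This produces an exact periodic motion, whose size is limited by the accuracy. Counting the states that can be visited without such a return bounds the settling time.

Closing near-returns with small inputs is a classical idea in the theory of chain recurrence and control sets [14], [15]. Here it is made quantitative, with no continuity of the feedback. The self-excitation proof also uses a sign-pattern argument of the type familiar from oscillation theory [16].

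### C. Contribution

All results concern bounded memoryless feedback. Accuracy means worst-case accuracy for perturbations bounded by $\Delta$. Convergence is proved for motions that stay near the origin, under perturbations bounded by any $\Delta'<\Delta$.

1. Output accuracy of order $q>q^*$ under variable delays implies convergence in a uniformly bounded time. Order $r$ implies the overshoot and settling-time estimates of a homogeneous controller (Theorem 1).
2. The threshold is sharp for every $r$ (Theorem 4). Its values for $r=2,3,4$ are $1$, $9/4$ and $24/7$.
3. Accuracy of order $q>q^*$ with one linear actuator implies finite-time convergence of the motions with uniformly continuous equivalent control (Theorem 2).
4. Accuracy of order $r$ with that actuator implies self-excited motions of size at least $c\mu^r$ (Theorem 3).

Thus the conclusion of [10] does not extend to perturbed systems. Under variable delays, any accuracy order above that of the LSV requires finite-time convergence.

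### D. Structure of the paper

Sections II and III give the models and the known facts that are used. Section IV constructs periodic motions. The necessary conditions are proved in Section V, and their sharpness is studied in Section VI. Section VII concludes.

## II. Problem Statement

### A. Ideal Sliding-Modes

An LCSMC for the plant $\dot x=f+u$, $|\dot f|\le\Delta$, has the form $\dot u=\phi(x,\dot x)$ with $\phi$ bounded. The LSV and TSV controllers are $\phi=-k\operatorname{sign}(\dot x+bx)$ and $\phi=-k\operatorname{sign}(\dot x|\dot x|+bx)$. With $w=\dot u$ and $d=\dot f$, this is the case $r=2$ of
$$x^{(r)}=w+d,\qquad w(t)\in F(\xi(t)),\qquad |d|\le\Delta. \tag{1}$$
Here $r\ge2$, $\Delta>0$, and $\xi=(\xi_0,\dots,\xi_{r-1})=(x,\dots,x^{(r-1)})$ is the *state* of $x$.

The map $F$ is the Filippov regularization of an arbitrary measurable $\phi:\mathbb R^r\to[-k,k]$. It is upper semicontinuous, its values are compact intervals, and $\max F$ is a Borel selection. A *motion* is any solution with measurable $w$ and $d$. In a sliding mode, $w$ is the equivalent control. The super-twisting controller has unbounded $\dot u$ and is not in this class.

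Write $|\xi|=\max_j|\xi_j|$ and $\|\xi\|=\max_j|\xi_j|^{1/(r-j)}$. The origin is *uniformly finite-time stable* if it is Lyapunov stable and all motions from some neighborhood of it vanish after a common time.

### B. Real Sliding-Modes

Two kinds of parasitic dynamics are considered. The first is a measurable variable delay:
$$x^{(r)}=w+d,\qquad w(t)\in F\big(\xi(t-\tau(t))\big),\qquad 0\le\tau(t)\le\mu. \tag{2}$$
The second is an actuator:
$$x^{(r)}=C_az+d,\qquad \mu\dot z=A_az+B_aw,\qquad w(t)\in F(\xi(t)). \tag{3}$$
The matrix $A_a$ is Hurwitz, and $G_a(s)=C_a(sI-A_a)^{-1}B_a$ satisfies $G_a(0)=1$. The model in [10] has $G_a(s)=(s+1)^{-2}$. Let $h$ be the impulse response of $G_a$, and put $h_\mu(t)=h(t/\mu)/\mu$. A periodic input $w$ has a periodic response $z$, with $C_az=h_\mu*w$.

**Definition 1.** The controller has *accuracy orders* $q_0,\dots,q_{r-1}$ in loop (2), or in loop (3), if there are $R,L,\mu_0>0$ with the following property. For $0<\mu\le\mu_0$, every periodic motion of that loop with $|d|\le\Delta$ and $|\xi|\le2R$ lies in
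$$\mathcal B(\mu)=\{\xi:\ |\xi_j|\le L\mu^{q_j},\ 0\le j<r\}.$$
It has *output order* $q$ if only $|x|\le L\mu^q$ is required.

Any ultimate bound for all motions implies this property. Orders can always be lowered, so we take $0<q_j\le r-j$, $0<q\le r$ and $\mu_0\le1$. Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on the small parameters.

## III. Preliminaries

### A. Interpolation and steering

Define the *deficits*
$$\delta_j=r-j-q_j,\qquad \delta=\sum_{j\ne1}\delta_j .$$
On periodic motions $x^{(r)}$ is uniformly bounded. The Landau–Kolmogorov inequality therefore gives
$$\sup|x^{(l)}|\le C\big(\theta^{j-l}\sup|x^{(j)}|+\theta^{r-l}\big),\qquad j<l<r,\quad\theta>0.$$
Taking $\theta=\mu$ shows that we may assume $\delta_0\ge\delta_1\ge\dots\ge\delta_{r-1}$, without increasing any deficit.

Taking $j=0$ and $\theta=\mu^{q/r}$ shows that output order $q$ implies the orders $q_l=q(r-l)/r$. For these orders, with $D=r(r-1)/2$,
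$$\delta=(D+1)(1-q/r),\qquad\text{so}\qquad \delta<1\iff q>\frac{rD}{D+1}=q^*. \tag{4}$$

**Lemma 1.** *There is $c_0>0$, depending only on $r$, such that the following holds for all $a,\theta>0$. If $|v_j|\le c_0a\theta^{r-j}$ for $0\le j<r$, then some polynomial $e$ has state $0$ at time $0$, state $v$ at time $\theta$, and $|e^{(r)}|\le a$ on $[0,\theta]$.*

*Proof.* For $a=\theta=1$ use the Hermite interpolant, which is linear in $v$. Then rescale. ∎

### B. Homogeneous controllers

The following known facts are used only in Section VI. Homogeneity refers to the dilations $\xi_j\mapsto\lambda^{r-j}\xi_j$.

- For every order and every $\Delta$, the nested controller $\phi_0$ of [3], with suitable gains and amplitude $k>\Delta$, makes (1) globally finite-time stable. It is invariant under dilations and equals $-k$ near $\xi^*=(1,0,\dots,0)$. In order one it is the relay.
- This controller has the orders $q_j=r-j$ in (2) and (3) [4]–[6].
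- Its ideal loop has a continuous positive definite Lyapunov function $V$, homogeneous of degree one and smooth off the origin, with $\dot V\le-c$ off the origin. It is a power of the function given by the converse theorem for homogeneous inclusions [17].

## IV. Construction of Periodic Motions

### A. Closing a near-return

Fix $0\le\Delta'<\Delta$ and put $\epsilon=(\Delta-\Delta')/2$. Consider a motion with $|d|\le\Delta'$ and $|\xi|\le R$ for $t\ge0$, of one of two kinds:

(i) a motion of (2), where $\mu=0$ is allowed;

(ii) a motion of (1) with $w$ uniformly continuous.

**Lemma 2.** *There are $\kappa\in(0,1/3]$, $\nu_0>0$ and a finite set of labels with the following property. Let $0<\nu\le\nu_0$ and $\theta=\kappa\nu$. In case (i) assume $\theta\ge\mu$. Then each $a\ge0$ can be given a label and an interval $J(a)\subset[a+\theta,a+\nu-\theta]$ of length $\theta$, so that the next statement holds.*

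*Suppose that $a'\ge a+\nu$ has the same label as $a$, and that for some $t\in J(a)$ and $t'\in J(a')$,*
$$|\xi_j(t)-\xi_j(t')|\le c_0\epsilon\theta^{r-j},\qquad 0\le j<r. \tag{5}$$
*Then $\xi(a')$ lies on a periodic motion with $|d|\le\Delta$, $|\xi|\le2R$ and parameter $\nu$ in place of $\mu$. It is a motion of (2) in case (i), and of (3) in case (ii). In case (i), the constants and the set of labels do not depend on the motion or on $\mu$.*

*Proof.* The periodic function is the same in both cases. Keep $x$ on $[t,t'-\theta]$. On $[t'-\theta,t']$ add a polynomial $e$ from Lemma 1, with $|e^{(r)}|\le\epsilon$, so that the state at $t'$ becomes $\xi(t)$. Extend the result to a function $\tilde x$ of period $t'-t$. Its state $\tilde\xi$ passes through $\xi(a')$, and $|\tilde\xi|\le2R$ if $\nu_0$ is small. It remains to choose labels and intervals so that $\tilde x$ is a motion.

*Case (i).* Split $[-k,k]$ into $M$ bins of length at most $\epsilon$, and put $\kappa=1/(3M+3)$. For $1\le i\le M+1$, let $S_i$ be the set of bins that meet $F(\xi(s))$ for some $s\in[a,a+3i\theta]$. These sets are nonempty and nested, so $S_i=S_{i+1}$ for some $i\le M$. Take this set as the label. Put $b=a+3i\theta$ and $J(a)=[b+\theta,b+2\theta]$.

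Since $\mu\le\theta$, almost every value of $w$ on $[b,b+3\theta]$ belongs to a bin of the label. Each of these bins contains a value of $F(\xi(s))$ with $s\in[a,b]$. Define $b'$ from $a'$ in the same way.

Consider the period $[t+\theta,t'+\theta]$. On $[t+\theta,t'-\theta]$ keep $w$, $\tau$ and $d$. This is allowed because the delayed instants lie in the unchanged part.

On $[t'-\theta,t'+\theta]$, the value of $\tilde x^{(r)}$ is within $\Delta'+\epsilon$ of a value of $w$ in a bin of the common label. For each bin fix a value of $F(\xi(s))$ in it, with $s\in[a',b']$, and use that value as the control. The interval $[a',b']$ is unchanged, and the required delay lies in $[0,\nu]$. The required perturbation is at most $\Delta'+2\epsilon=\Delta$.

*Case (ii).* Use bins of length at most $\kappa$. Label $a$ by the bin containing $w(a)$, and put $J(a)=[a+\theta,a+2\theta]$. Choose $\nu_0$ so that $w$ varies by at most $\kappa$ on intervals of length $\nu_0$. The period is at least $\nu/2$.

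Let $\hat w$ and $\hat d$ be the periodic extensions of $w$ and $d$ from $[t,t')$. Let $\tilde w$ equal $\hat w$ on the unchanged parts and $\max F(\tilde\xi)$ elsewhere. The required perturbation is
$$\tilde x^{(r)}-h_\nu*\tilde w=\hat d+e^{(r)}+(\hat w-h_\nu*\hat w)+h_\nu*(\hat w-\tilde w).$$
The jumps of $\hat w$ are at most $3\kappa$, so $|\hat w(s)-\hat w(s')|\le C\kappa(1+|s-s'|/\nu)$. The difference $\hat w-\tilde w$ is bounded by $2k$ and is supported on one interval of length $\kappa\nu$ per period. Since $h$ decays exponentially and has integral one, the last two terms are $O(\kappa)$. Choose $\kappa$ so that their sum is at most $\epsilon$ in absolute value. ∎

### B. Closing a slow arc

**Lemma 3.** *Let the controller have output order $q$ in (3). There is $\epsilon_0>0$ with the following property. Let $J$ be an interval of length $\ell\le\epsilon_0\mu_0$, and let $x$ be any function on $J$ with*
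$$L(\ell/\epsilon_0)^q<|x|\le R,\qquad |x^{(j)}|\le\epsilon_0\ell^{r-j}\quad(1\le j\le r).$$
*Then every measurable $w(t)\in F(\xi(t))$ satisfies $\left|\int_Jw\right|>\Delta\ell/4$.*

*Proof.* Suppose not, and put $\theta=\ell\min\{1,\Delta/(4k)\}$. Continue $x$ for a time $\theta$ with $x^{(r)}=0$. Component $j$ of the final state differs from its initial value by at most $C\epsilon_0\ell^{r-j}$. By Lemma 1, the continuation can be corrected to return to the initial state, with $|x^{(r)}|\le C\epsilon_0$. Use $w=\max F(\xi)$ on the added part, and extend periodically.

The period is at most $2\ell$, and the mean $\bar w$ satisfies $|\bar w|\le\Delta/2$. A primitive of $w-\bar w$ is bounded by $4k\ell$. For $\nu=\ell/\epsilon_0$, integration by parts gives $|h_\nu*w-\bar w|\le C\epsilon_0$.

For small $\epsilon_0$, it follows that $d=x^{(r)}-h_\nu*w$ satisfies $|d|\le\Delta$, and that $|\xi|\le2R$. This periodic motion of (3) violates $|x|\le L\nu^q$. ∎

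## V. Necessary Conditions for High Accuracy

### A. Finite-time convergence

**Lemma 4.** *Consider a motion as in Lemma 2. Let the controller have orders $q_j$ in loop (2) in case (i), or in loop (3) in case (ii), and take $\nu_0\le\mu_0$. For every $\nu$ allowed in Lemma 2, the total time spent in $\mathcal B(2\nu)\setminus\mathcal B(\nu)$ is at most*
$$C\nu^{1-\delta}\big(1+\delta_1\log(1/\nu)\big). \tag{6}$$
*If $\nu_0$ is allowed, the total time outside $\mathcal B(\nu_0)$ is also bounded. In case (i), these bounds do not depend on the motion or on $\mu$.*

*Proof.* Take $N$ instants $a_i$, at least $\nu$ apart, at which the state is in $\mathcal B(2\nu)\setminus\mathcal B(\nu)$. It suffices to bound $N\nu$ by (6), because the $\nu$-neighborhoods of a maximal such family cover all the instants in question.

Partition the state space into a grid of cells with sides $c_0\epsilon\theta^{r-j}$. Taylor's formula and the ordering of the deficits give $|\xi_j|\le C\nu^{r-j-\delta_j}$ on $J(a_i)$. Hence the cells visited during these intervals have $j$-th grid index $O(\nu^{-\delta_j})$.

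Two intervals $J(a_i)$ with the same label cannot visit the same cell. Otherwise Lemma 2 would give a periodic motion through a point outside $\mathcal B(\nu)$. So each cell is visited during a bounded number of these intervals.

Next, one interval spends at most $C\theta/(1+|l|)$ in a cell whose index in the $\dot x$ direction is $l$. This is clear for bounded $l$. Suppose that $l$ is large and positive; the negative case is symmetric. In the cell, $\dot x\ge v:=lc_0\epsilon\theta^{r-1}$. On the interval, $\dot x$ differs from its Taylor polynomial $P$ of degree $r-2$ by at most $(k+\Delta)\theta^{r-1}\le v/4$.

The set $\{P\ge3v/4\}$ has at most $r$ components in the interval and contains all the visits. On each component $\dot x\ge v/2$, so $x$ stays in the range of the cell for at most $2\theta/l$. This proves the bound for one cell.

Summing over the cells gives
$$N\theta\le C\theta\prod_{j\ne1}\nu^{-\delta_j}\sum_{|l|\le C\nu^{-\delta_1}}\frac1{1+|l|},$$
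which proves (6). For the time outside $\mathcal B(\nu_0)$, repeat the argument at scale $\nu_0$ with the finitely many cells that meet $|\xi|\le R$. ∎

**Theorem 1.** *Let the controller have deficit $\delta<1$ in the delayed loop (2). By (4), this holds if its output order exceeds $q^*$. Fix $\Delta'<\Delta$, and consider motions with $|d|\le\Delta'$ and $|\xi|\le R$ for $t\ge0$. There are constants $T$ and $C$ such that:*

*(a) Every such motion of (1) vanishes for $t\ge T$. In particular, if the origin of (1) is Lyapunov stable, it is uniformly finite-time stable for $|d|\le\Delta'$.*

*(b) For all small $\mu>0$, every such motion of (2) satisfies $|x^{(j)}|\le C\mu^{q_j}$, $0\le j<r$, outside a set of times of measure at most $T$.*

*(c) If the output order is $r$, the motions in (a) with small initial state satisfy $\|\xi(t)\|\le C\|\xi(0)\|$ and vanish for $t\ge C\|\xi(0)\|$.*

*Proof.* Since $\delta<1$, the sum of (6) over $\nu=2^{-i}\nu_0$ converges. Summing over the scales $\nu\ge\mu/\kappa$, and adding the time outside $\mathcal B(\nu_0)$, proves (b).

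For $\mu=0$ every scale is allowed. Hence the set $\{t:\xi(t)\ne0\}$ has measure at most $T$, and the motion reaches the origin by time $T$. If it left the origin, it would have to return. That excursion, repeated periodically, would be a motion of (2) with $\tau=0$ for every delay bound. It would lie in every $\mathcal B(\nu)$, which is impossible. This proves (a).

For (c), all deficits are zero. The motion eventually rests at the origin, so $F(0)$ contains some $w_0$ with $|w_0|\le\Delta'$. Put $\nu=C\|\xi(0)\|$ with $C$ large. Lemma 1 gives an arc $e$ from the origin to $\xi(0)$, of duration $\nu$, with $|e^{(r)}|\le\epsilon$. Loop (2) produces this arc by holding $w_0$, with a delay growing from $0$ to $\nu$ and $d=e^{(r)}-w_0$.

Follow the arc by the given motion until it reaches the origin, and repeat. The result is periodic, so the given motion stays in $\mathcal B(\nu)$. Summing (6) over $\nu/2,\nu/4,\dots$ bounds its settling time by $C\nu$. ∎

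**Remark 1.** *Part (b) concerns the real loop. The time spent outside the shrinking accuracy region stays bounded as $\mu\to0$. An exponentially decaying motion needs a time of order $\log(1/\mu)$ to enter that region.*

**Theorem 2.** *Let the controller have deficit $\delta<1$, for example output order $q>q^*$, in loop (3) for one actuator $G_a$. Then every motion of (1) with $|d|\le\Delta'<\Delta$, $|\xi|\le R$ and uniformly continuous $w$ vanishes after a finite time.*

*Proof.* By Lemma 4, the set $\{t:\xi(t)\ne0\}$ has finite measure. Consider an excursion from the origin to the origin. If it is short enough, $w$ varies on it by at most $\epsilon/\|h\|_{L^1}$. Its periodic repetition then satisfies $|w-h_\nu*w|\le\epsilon$ for every $\nu$. It is therefore a nonzero periodic motion of (3) for every time constant, a contradiction.

So the lengths of the excursions are bounded below, and there are only finitely many of them. ∎

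### B. Self-excited motions

Call a nonzero vector *aligned* if its components are all nonnegative or all nonpositive. Call it *strictly aligned* if, in addition, none of them vanishes.

**Lemma 5.** *Let $N\ge3$, and let $y$ be defined on $[0,\infty)$ with $|y^{(N)}|\le k_2$. Suppose that on each interval where $y\ne0$, either $y^{(N)}\ge k_1$ almost everywhere or $y^{(N)}\le-k_1$ almost everywhere, where $k_1>0$. If $Z=(y,\dots,y^{(N-1)})$ is aligned at time zero, then it takes strictly aligned values of arbitrarily large size.*

*Proof.* Assume $Z(0)\ge0$. By Taylor's formula, $y>0$ on a maximal interval $(0,T)$. If $y^{(N)}\ge k_1$ there, then $T=\infty$ and all components tend to infinity.

Otherwise $g=-y^{(N)}\in[k_1,k_2]$ there, and $T<\infty$. Put $b_j=y^{(j)}(0)T^j/j!\ge0$. The equation $y(T)=0$ reads
$$S:=\sum_{j<N}b_j=\int_0^Tg(s)\frac{(T-s)^{N-1}}{(N-1)!}\,ds.$$
For $1\le i<N$,
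$$\frac{T^iy^{(i)}(T)}{i!}=\sum_{j<N}\binom jib_j-\binom{N-1}i\int_0^Tg(s)\frac{T^i(T-s)^{N-1-i}}{(N-1)!}\,ds<0,$$
because the last integral exceeds $S$. Thus $Z(T)$ is aligned, and $Z$ is strictly aligned just after $T$.

For $i=1$, write $T=(T-s)+s$ in the integrand. This gives
$$T|\dot y(T)|\ge(N-2)b_1+k_1T^N/N!.$$
Since $b_1\le S\le k_2T^N/N!$, we obtain $|\dot y(T)|\ge(N-2+k_1/k_2)\,\dot y(0)$.

Repeat the argument from $T$ with $-y$. Either the first alternative eventually occurs, or $|\dot y|$ grows geometrically at successive zeros. ∎

**Theorem 3.** *Let $G_a$ have relative degree $m$, and put $N=r+m$. Suppose that the controller has output order $q$ in (3), where $N(r-1)/(N-1)<q\le r$. Put*
$$p=\frac{mq}{(N-1)q-N(r-1)},$$
*so that $p\ge r$, with equality when $q=r$. There is $c>0$ such that the following holds for every $0<\mu\le1$. Each motion of (3) with $d=0$, sufficiently small initial state, and $x(0),\dot x(0),\dots,x^{(N-1)}(0)>0$ reaches $|x|\ge c\mu^p$ by time $\mu$. These initial conditions form a nonempty open cone near the origin.*

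*Proof.* Let $g_a=C_aA_a^{m-1}B_a\ne0$ and $y=\mu^mx/g_a$. Then
$$y^{(N)}=w+C_aA_a^mz/g_a .$$
The vector $Z=(y,\dots,y^{(N-1)})$ is a linear function of $(\xi,z)$. This function is onto, because $C_a,\dots,C_aA_a^{m-1}$ are independent. That proves the last assertion.

If $|z(0)|\le1$, then $|y^{(N)}|\le k_2$ and $|\dot z|\le C/\mu$ for all time, with constants independent of $\mu$. Define
$$\rho=\max_{j<N}|y^{(j)}|^{1/(N-j)},\qquad a=\mu^{-m}\rho^N .$$

*Claim.* There is $\epsilon_1>0$ with the following property. Suppose that at time $t_0$ the vector $Z$ is aligned, $|z|\le\epsilon_1$ and $a\le\epsilon_1\mu^p$. Then, within time $\rho/\epsilon_1$, the vector $Z$ is aligned again with $\rho$ at least doubled.

Suppose not, and take counterexamples with $\epsilon_1\to0$. Let $\rho$ and $a$ denote their values at $t_0$. Along a subsequence, the functions $\rho^{-N}y(t_0+\rho s)$ converge locally in $C^{N-1}$ to a function $y_\infty$ with aligned initial vector. Since $\rho/\mu=(a/\mu^r)^{1/N}\to0$, we have $z\to0$ locally uniformly in $s$. Hence the rescaled $w$ converges weakly to $y_\infty^{(N)}$.

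Fix a compact interval on which $y_\infty\ne0$. On the corresponding interval of original time,
$$ca\le|x|\le Ca,\qquad |x^{(j)}|\le Ca\rho^{-j}\quad(1\le j\le r).$$
Take $\ell=c'a^{1/q}$, with $c'$ so small that $L(\ell/\epsilon_0)^q<ca$. Put $\lambda=a^{1-(r-1)/q}/\rho$. By the definition of $p$, we have $\lambda^N=(a/\mu^p)^{m/p}\to0$. Since $q\le r$ and $a\le1$,
$$a^{1/q}/\rho\le\lambda,\qquad a\rho^{-j}\le\lambda^ja^{(r-j)/q}\quad(1\le j\le r).$$
Thus $\ell/\rho\to0$, and Lemma 3 eventually applies to every subinterval of length $\ell$.

The averages of $w$ over these subintervals exceed $\Delta/4$ in absolute value. By continuity they all have the same sign. So $y_\infty$ satisfies the hypotheses of Lemma 5 with $k_1=\Delta/4$. It reaches a strictly aligned vector whose weighted size exceeds two. This condition is open, which contradicts the choice of the counterexamples and proves the claim.

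Now put $\rho_*=(\epsilon_2\mu^{p+m})^{1/N}\le\epsilon_2^{1/N}\mu$, where $\epsilon_2\le\epsilon_1$. Start with $|z(0)|\le\epsilon_1/2$, and apply the claim repeatedly while $\rho\le\rho_*$. The elapsed time is at most $2\rho_*/\epsilon_1$. For small $\epsilon_2$, this is less than $\mu/2$ and keeps $|z|\le\epsilon_1$.

We reach an aligned vector with $\rho\ge\rho_*$, at some time $t$. For some $j<N$ and all $s\ge0$, Taylor's formula gives
$$|y(t+s)|\ge\rho_*^{N-j}s^j/j!-k_2s^N/N!.$$
Taking $s$ to be a small fixed multiple of $\rho_*$ gives $|y|\ge c\rho_*^N$, and hence $|x|\ge c\mu^p$. ∎

**Remark 2.** *For LCSMC, second-order accuracy forces self-excitation of order $\mu^2$. This is the order predicted in [10] for the LSV, and here no shape of the switching set is assumed. Theorem 3 bounds the size of the self-excited motions. It does not assert that they approach a limit cycle.*

## VI. Sharpness of the Thresholds

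### A. Linear sliding variables

Apply a homogeneous controller of order $r-1$ to $\sigma=\dot x+bx$, $b>0$, as in [18]. Tune it for the perturbation bound $\Delta+2bR$. The ideal loop is locally asymptotically stable and has the unperturbed motions $x=x_0e^{-bt}$ for small $x_0$.

By Section III-B, the periodic motions of (2) or (3) in $|\xi|\le2R$ satisfy $|\sigma^{(j)}|\le C\mu^{r-1-j}$ for $j\le r-2$. At an extremum of $x^{(j)}$ we have $\sigma^{(j)}=bx^{(j)}$. Therefore
$$b\sup|x^{(j)}|\le\sup|\sigma^{(j)}|,\qquad \sup|x^{(j+1)}|\le2\sup|\sigma^{(j)}|.$$
So we may take $\delta_0=1$ and all other deficits zero. The condition $\delta<1$ in Theorems 1 and 2 thus cannot be weakened to $\delta\le1$, for any $r$.

For $r=2$ this example is the LSV controller, and its output order is $1=q^*$. For $r\ge3$ its output order $r-1$ is below $q^*$, so a different construction is needed.

### B. Long paths without near-returns

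**Lemma 6.** *Let $r\ge3$ and $0<\beta<D$. There are a constant $C_0$ and a smooth $H:\mathbb R^r\to\mathbb R$ with $\partial H/\partial\xi_{r-1}>0$ such that the following holds for every $K$ and all sufficiently small $\nu$. With $T=\nu^{-\beta}$, there is a function $\gamma$ on $[0,T+1]$, bounded by $C_0$ together with its derivatives up to order $r$, whose state $\Gamma$ satisfies:*

*(P1) $H(\Gamma(s'))\le H(\Gamma(s))+C_0\nu$ whenever $s\le s'$;*

*(P2) $\|\Gamma(s)-\Gamma(s')\|\le K\nu$ implies $|s-s'|\le\nu/2$.*

In the verification of (P2), constants may depend on $K$.

*Proof for $r=3$.* Take $H=\xi_0+\xi_2$. Choose $0<\eta<1/3$ with $3-4\eta>\beta$. Put $\omega=\nu^{1-\eta}$ and $b=\nu^{2-3\eta}$, so that $\nu^2\ll b\ll\nu\ll\omega$.

Start from $\gamma=1$, $\dot\gamma=0$. In stage $i=0,1,\dots$, solve
$$\ddot\gamma+(-1)^ib\dot\gamma+\gamma=-i\omega$$
for a time $1/b$. Between stages use $\dddot\gamma=-4$ until the next equation holds.

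Let $\rho$ be the Euclidean distance from $(\gamma,\dot\gamma)$ to $(-i\omega,0)$. While $1/2\le\rho\le2$, we have $H=-i\omega+O(b)$ in stage $i$. In a transition, $-6\le\dot H\le-2$, so a transition lasts $O(\omega)$. The stages multiply $\rho$ alternately by $e^{-1/2}(1+O(b))$ and $e^{1/2}(1+O(b))$. A transition multiplies it by $1+O(\omega)$.

The bounds on $\rho$ therefore persist for $c/\omega$ stages. Their total duration is at least $c\nu^{-3+4\eta}\ge T+1$. The derivative bounds and (P1) follow.

Under the hypothesis of (P2), the two values of $H$ differ by $O(\nu)$. So either $|s-s'|=O(\nu)$, or both instants are within time $O(\nu)$ of the same stage. In the second case, $(\gamma,\dot\gamma)$ is within $O(\nu^2)$ of the spiral solution of that stage. Its turns are at least $cb\gg\nu^2$ apart. Hence $|s-s'|=o(1)$ in both cases. The curve $(\gamma,\dot\gamma)$ has a Lipschitz velocity of length at least $1/4$, so in fact $|s-s'|=O(\nu^2)$. ∎

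*Proof for $r\ge4$.* Put $n=r-1$ and write $Y_g=(g,\dots,g^{(n-1)})$. We may increase $\beta$ so that $n<\beta<D$.

*Step 1: a family of closed curves.* There is a smooth periodic curve in $\mathbb R^n$ with zero mean and nowhere vanishing Wronskian. For even $n$, take $(\cos lt,\sin lt)_{1\le l\le n/2}$. For odd $n$, take $(1,\cos t,\sin t,\cos2t,\dots)$ and rotate its first two components through the angle $t/M$, with $M$ a large integer. This makes the mean zero and changes the Wronskian by $O(1/M)$.

Let $\mathcal L$ be the monic operator of order $n$ whose adjoint annihilates the components of this curve. All solutions of the adjoint equation are periodic, and hence so are all solutions of $\mathcal Lg=0$. By the Fredholm alternative, $\mathcal Lg_n=1$ has a periodic solution $g_n$. Choose a basis $\dot g_0,g_1,\dots,g_{n-1}$ of $\ker\mathcal L$ whose first element has zero mean, so that $g_0$ is periodic. Then the Wronskians
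$$W(\dot g_0,g_1,\dots,g_{n-1}),\qquad W(\dot g_0,g_1,\dots,g_n) \tag{7}$$
are equal and nowhere zero.

Since $n\ge3$, multijet transversality [19] gives an arbitrarily small smooth periodic perturbation of $g_0$ for which the closed curve $Y_{g_0}$ has no self-intersections. Indeed, a self-intersection imposes $n$ conditions on two instants. The Wronskians (7) remain nonzero and of the same sign.

For $a\in\mathbb R^{n-1}$ and $I\in\mathbb R$, put
$$g_{a,I}=g_0+\sum_{l=1}^{n-1}a_lg_l+Ig_n,\qquad \Psi_I(t,a)=Y_{g_{a,I}}(t).$$
Take $t$ modulo the period, which is at least $2\pi$, and restrict to $|a|,|I|\le2\omega$ with $\omega$ small and fixed. By (7) and the inverse function theorem, the maps $\Psi_I$ are uniformly bi-Lipschitz embeddings. Moreover, $(t,a,I)$ are smooth coordinates near the state curve of $g_0$.

By Cramer's rule, $\partial I/\partial\xi_n>0$ there. The level $I=0$ is a graph $\xi_n=G(Y)$. Extend $G$ smoothly to $\mathbb R^n$, and extend $\partial I/\partial\xi_n$ to a positive smooth function on $\mathbb R^r$. Define $H$ by integrating the latter in $\xi_n$ from $G(Y)$. After $\omega$ is reduced, $H=I$ in the coordinate neighborhood.

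*Step 2: a random path.* Choose $0<\eta<(D-\beta)/D$, and put
$$\ell=\nu^{1-\eta},\qquad \varepsilon=\nu^{\eta/2},\qquad Q=\prod_{j=0}^{n-1}[-\nu\ell^{n-j},\nu\ell^{n-j}].$$
Work on $[-1,T+2]$, and let $I(t)=-\omega t/(T+2)$.

Let $\bar a(t)$ run back and forth along a serpentine through the points of $\nu\mathbb Z^{n-1}$ in $|a|\le\omega$. It moves smoothly to a neighboring point in each unit of time, with derivatives $O(\nu)$. Fix a smooth cutoff $\chi$ equal to one on $[-1,2]$ and supported in $(-2,3)$. Define
$$a(t)=\bar a(t)+\nu\sum_i\chi(t-i)v_i,\qquad \gamma_1(t)=g_{a(t),I(t)}(t),$$
$$\gamma(t)=\gamma_1(t)+\nu\ell^n\sum_i(\chi\pi_i)(t/\ell-i).$$
The $v_i$ are vectors in $\mathbb R^{n-1}$, and the $\pi_i$ are polynomials of degree less than $n$. All their entries and coefficients are independent and uniform on $[-1,1]$. Write $Y=Y_\gamma$ and $Y_1=Y_{\gamma_1}$.

For every outcome, the derivatives of $\gamma$ and $\gamma_1$ up to order $n$ are within $O(\nu)$ of those of $g_{a,I}$ with the parameters frozen. The derivatives of order $r$ are bounded, and $Y-Y_1\in CQ$. In particular $H(\Gamma(t))=I(t)+O(\nu)$. This gives (P1), with $C_0$ independent of $K$. Also, $Y$ and $Y_1$ are uniformly bi-Lipschitz on time intervals of length three.

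The hypothesis of (P2) forces $|I(s)-I(s')|=O(\nu)$, and hence $|s-s'|\le T':=C\nu T$. For instants at distance at most $2T'$, and $\vartheta>0$ bounded by a fixed constant, we have
$$Y(s)-Y(s')\in\vartheta Q\ \Longrightarrow\ Y(s+u)-Y(s'+u)\in C\vartheta Q\quad(|u|\le\vartheta\ell). \tag{8}$$
Indeed, the two values of $I$ differ by $O(\nu)$. Since $\Psi_I$ is bi-Lipschitz, so do the phases and the parameters $a$. Thus the derivatives of order $n$ differ by $O(\nu)$ during the common shift, and Taylor's formula gives (8). The same statement holds for $Y_1$.

*Step 3: few passages through each box.* Fix a constant $C_*$. We show that the $v_i$ can be chosen with the following property. In any time window of length $4T'$, the curve $Y_1$ meets any given box $P+C_*Q$ during only a bounded number of the intervals $[i,i+1]$.

Fix the box, the window and $i$, and condition on all vectors except $v_i$. On $[i-1,i+2]$, the map $(t,\nu v_i)\mapsto Y_1(t)$ is $O(\nu)$-close in $C^1$ to $\Psi_{I(i)}(t,\bar a(i)+\nu v_i)$. It is therefore bi-Lipschitz. A curve that meets the box remains in a fixed enlargement of it for a time $\nu\ell^n$. Comparing volumes, the probability of a visit during $[i,i+1]$ is at most
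$$C\nu^{1-n}\frac{\operatorname{vol}Q}{\nu\ell^n}\le C\nu^{1-n}\nu^{(D-1)(1-\eta)}.$$

This probability is zero unless $\bar a(i)$ lies in a ball of radius $O(\nu)$ determined by the box and the window. The period of $\bar a$ is of order $\nu^{1-n}\le T'$, so only $O(T'\nu^{n-1})$ indices qualify. The sum of the probabilities is at most $C\nu^{D-\beta-\eta(D-1)}\le\nu^\eta$.

Events with indices congruent modulo five are independent. The probability that more than $5N$ of them occur is therefore at most $5\nu^{\eta N}$. After a slight enlargement, it suffices to consider boxes centered on a bounded grid of mesh $\nu\ell^n$, and windows with integer endpoints. Their number is polynomial in $1/\nu$. A union bound with a large fixed $N$ proves the property. Fix such vectors $v_i$.

*Step 4: removing the near-returns.* Let $J_i=[i\ell,(i+1)\ell]$. For two such intervals at distance between $1/2$ and $T'$, call it a *collision* if $Y(s)-Y(s')\in\varepsilon Q$ for some $s\in J_i$ and $s'\in J_{i'}$.

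A collision requires $Y_1(s)-Y_1(s')\in CQ$. By (8), the curve $Y_1$ then visits $Y_1(i\ell)+C_*Q$ within time $\ell$ of $J_{i'}$. This determines $C_*$, independently of the random choices. Step 3 and the bi-Lipschitz property show that each $J_i$ has boundedly many possible partners. Each collision depends on boundedly many polynomials, so it is independent of all but boundedly many other possible collisions.

To estimate its probability, use (8) to move $s$ to one of $O(1/\varepsilon)$ grid instants in $J_i$. This replaces $\varepsilon Q$ by $C\varepsilon Q$. Fix such an instant, and condition on all polynomials except $\pi_i$. In coordinates where $Q$ is the cube $[-1,1]^n$, the point $Y(s)$ has bounded density in a region of bounded diameter. The curve $Y$ near $J_{i'}$ is fixed.

The instants at which that curve is within a bounded distance of the region lie in an interval of length $O(\nu\ell)$. On this interval, Taylor's formula puts $Y$ within $\varepsilon Q$ of a polynomial curve of degree at most $n$. Each coordinate of such a curve has at most $n$ monotone pieces. So the curve meets $O(1/\varepsilon)$ grid cubes of side $\varepsilon$ in a bounded region.

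The probability for one instant is thus $O(\varepsilon^{n-1})$. The probability of the collision is $O(\varepsilon^{n-2})$, which tends to zero.

The Lovász local lemma [20] states that finitely many events can all be avoided if each has probability at most $P_0$, each is mutually independent of all but $N_0$ others, and $eP_0(N_0+1)\le1$. Hence some choice of the $\pi_i$ has no collisions.

Finally, $(K\nu)^{r-j}\le\varepsilon\nu\ell^{n-j}$ for $j<n$ and small $\nu$. The hypothesis of (P2) therefore implies $|s-s'|\le1$. The bi-Lipschitz property improves this to $|s-s'|=O(\nu^2)$. ∎

### C. Accurate controllers with unbounded settling time

**Theorem 4.** *For every $r\ge2$, $\Delta>0$ and $0<q<q^*$, there is a bounded measurable controller with output order $q$ in (2) for which the origin of (1) is asymptotically stable but not uniformly finite-time stable, even with $d=0$. For $r\ge3$, the bound $\limsup_{t\to\infty}|x|\le C\mu^q$ holds for all motions of (2) with $\mu\le1$.*

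*Proof.* Section VI-A covers $r=2$, so let $r\ge3$. Put $\alpha=r/q-1$. By (4), $\alpha>1/D$, so we can choose $\beta<D$ with $\alpha\beta>1$. Take $H$ and $C_0$ from Lemma 6, and take $\phi_0$ and $V$ from Section III-B, with $V(\xi^*)=1$. A small $\epsilon$, a large $K$ and a large $i_0$ will be chosen in this order.

*The controller.* For $i\ge i_0$, put $\lambda_i=2^{-i}$ and $\nu_i=\lambda_i^\alpha\le\epsilon$. Let $\gamma_i$, $\Gamma_i$ and $T_i$ be given by Lemma 6 with $\nu=\nu_i$.

At scale $i$, use the time $t/\lambda_i$ and the coordinates $\lambda_i^{j-r}\xi_j$. This leaves $\phi_0$ and the bounds on $w$ and $d$ unchanged. In these coordinates, let $\zeta=(\xi-\xi^*)/\epsilon$, and let $\varrho$ be the distance from $\zeta$ to $\Gamma_i([0,T_i])$. The tubes $U_i=\{\varrho\le\nu_i^r\}$ are disjoint for small $\epsilon$. Define $\phi=k\sin(1/\varrho)$ almost everywhere in each tube, and $\phi=\phi_0$ elsewhere.

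On the central curves, $F=[-k,k]$. If $\epsilon C_0\le k$, then $1+\epsilon\gamma_i$ is an unperturbed motion at scale $i$. In original time it lasts $\lambda_iT_i=\lambda_i^{1-\alpha\beta}\to\infty$. So the settling time is unbounded in every neighborhood of the origin.

*Decrease of $V$.* Consider any motion of (2), with $0\le\mu\le1$. Homogeneity gives $|\dot V|\le C$. Upper semicontinuity and compactness of $\{V=1\}$ give $\dot V\le-c$ whenever $V>C\mu$ and the delayed state lies outside the tubes. If the delayed state lies in $U_i$, then $|V-\lambda_i|\le C_1(\epsilon\lambda_i+\mu)$. These constants do not depend on $\epsilon$.

The tubes with $\nu_i\lambda_i<\mu$ have $\lambda_i<\mu^{q/r}$. Hence, above a level $V_*=C\mu^{q/r}$, we have $\dot V\le-c$ except in the bands
$$|V-\lambda_i|\le2C_1\epsilon\lambda_i,\qquad \mu\le\nu_i\lambda_i. \tag{9}$$
These bands are disjoint for small $\epsilon$. A band above $V_*$ can be left only downward, and it cannot be entered again. It remains to show that it must be left.

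*Passage through a band.* Suppose that a motion stays in band $i$ forever. Work at scale $i$ and drop the index. The delay is now at most $\nu$.

Call an instant a *contact* if the state lies in the tube. Since the band has width $O(\epsilon)$, the decrease of $V$ makes contacts recur with gaps $O(\epsilon)$. After the first contact, $|\zeta|$ is therefore bounded independently of $\epsilon$. Fix $\epsilon$ so small that, in this region, $\phi_0=-k$, and $w=-k$ implies $\frac{d}{dt}H(\zeta)\le-1$. This is possible because $\partial H/\partial\xi_{r-1}>0$ and $\dot\zeta_{r-1}\le-(k-\Delta)/\epsilon$ when $w=-k$.

Let $t$ be a contact, and let $t'$ be the first contact at or after $t+\nu$. Choose $s,s'\in[0,T]$ such that $\zeta(t)$ and $\zeta(t')$ are within $\nu^r$ of $\Gamma(s)$ and $\Gamma(s')$. On $(t+2\nu,t')$ the control is $-k$. Consequently
$$H(\Gamma(s'))\le H(\Gamma(s))+C\nu-(t'-t). \tag{10}$$

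We claim that $s'\ge s+\nu/2$. Otherwise, (P1) and the Lipschitz continuity of $H\circ\Gamma$ give $H(\Gamma(s'))\ge H(\Gamma(s))-C\nu$. By (10), $t'-t\le C\nu$. Taylor's formula then gives
$$\|\Gamma(s')-\Gamma(s+t'-t)\|\le K\nu,$$
where $K$ depends only on constants already fixed. Use this $K$ in Lemma 6, and take $i_0$ large enough for it. By (P2), $s'\ge s+(t'-t)-\nu/2\ge s+\nu/2$, which proves the claim.

The parameter $s\in[0,T]$ cannot increase by $\nu/2$ indefinitely. So every band above $V_*$ is left, and $\limsup V\le C\mu^{q/r}$. This gives $\limsup|x|\le C\mu^q$.

For $\mu=0$, the same argument gives convergence to the origin. Since $V$ can increase only within a band, and then by a bounded factor, the origin is also Lyapunov stable. ∎

## VII. Conclusions

For bounded memoryless sliding-mode controllers, accuracy cannot be chosen independently of the type of convergence. Under variable delays, output order above $r^2(r-1)/(r^2-r+2)$ makes a stable ideal loop locally uniformly finite-time stable for every smaller perturbation bound. No lower threshold suffices. For LCSMC the threshold is one, which is the order of the linear sliding variable. Its smaller unperturbed oscillation, observed in [10], thus comes with the loss of a full order of worst-case accuracy.

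With a linear actuator, the optimal order $r$ also forces self-excited motions of that order. Two questions are left open. One is the endpoint $q=q^*$ for $r\ge3$. The other is how far the uniform continuity assumption in Theorem 2 can be relaxed.
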